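\documentclass[twocolumn,english]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,array}
\newtheorem{prop}{Proposition}
\newtheorem{property}{Property}
\newtheorem{example}{Example}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ts}{\widetilde{\sigma}}

\begin{document}
\title{On the Timing of Spectrum Leases: A Common Expiry Date Is the Worst
Calendar in Homogeneous Markets with Markov Bids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Should exclusive-use spectrum leases all expire on the same day? Saha,
Abouzeid, Khan and Matinmikko-Blue optimize the lease duration in a market
where they do. We keep their Gaussian model, one-channel cap and highest-bid
auctions, and let the regulator also choose the calendar of expiry dates.
Suppose that the operators are statistically identical and outnumber the
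channels. Suppose also that bids are Markov: they are first order
autoregressive, and earlier bids do not improve the revenue forecast given by
the current one. We prove that a common expiry date is then the worst
calendar. Every way of staggering the leases strictly increases spectrum
utilization, for every market size and lease duration, and no operator leaves
the market as a result. We bound the gain sharply. Under the same assumptions,
evenly spaced dates are optimal for sufficiently long leases and
asymptotically optimal in large markets. For identical operators with
nondegenerate Gaussian bids that need not be Markov, staggering still wins when
operators are numerous enough, and we find the leading term of the gain. Two
solved examples show that in small markets neither the Markov assumption nor
homogeneity can be dropped.
\end{abstract}

\begin{IEEEkeywords}
Spectrum leases, staggered auctions, spectrum utilization, blocking bandits,
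interchange argument, Stackelberg game
\end{IEEEkeywords}

\section{Introduction}

Customer demand moves between wireless operators, so a channel that is well
allocated today may be poorly used in a few years. Short leases let the
allocation follow demand, while long leases let operators recover their
investment \cite{mwz}. Saha, Abouzeid, Khan and Matinmikko-Blue \cite{saha}
turned this tradeoff into a Stackelberg game in which a regulator chooses a
lease duration $T$ and operators decide whether to enter. In their model all
$M$ channels are auctioned together, once every $T$ time slots.

The regulator has a second choice, which that model leaves fixed. Seven
licenses of seven years can be sold together every seventh year, or one can be
sold each year. We ask which calendar makes better use of the spectrum. Two
effects compete. Under a common expiry date, every operator can bid in every
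auction, but the last channel goes to the $M^{th}$ highest bidder. When
channels are sold one at a time, each goes to the highest eligible bidder.
However, the spectrum cap excludes the $M-1$ current holders, and when demand
is persistent they tend to be the best bidders. A staggered market may never
allocate all its channels to the current top $M$ operators at once.

Our model differs from the homogeneous market of \cite{saha} in two ways.
\textit{First}, each channel has its own expiry date, although all leases last
$T$ slots. \textit{Second}, since leases now overlap, we must say how an
operator's bids on different dates are related. The model in \cite{saha}
specifies only the joint law of a bid and a revenue within one auction. We keep
that law and, for most results, take the bids to be Markov over time.

Staggered and synchronous contracts have been compared in industrial
organization. Iossa, Rey and Waterson \cite{irw} study tenders in which
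incumbents have a cost advantage, and find that the better timing depends on
the likelihood of monopolization. Cabral \cite{cabral} shows that staggering
can weaken competition when there are economies of scale. In both works the
timing matters because holding one contract helps a firm win another. Here a
holder cannot win a second lease, and the timing matters because valuations
change.

The closest mathematical model is the blocking bandit \cite{blocking}, in which
a played arm is unavailable for a fixed number of rounds. With constant mean
rewards and a common delay $M$, the greedy rule is optimal and cycles through
the best $M$ arms \cite{blocking}. In our terms, the calendar is irrelevant
when valuations never change. When rewards depend on a random context, the
greedy rule can fail, and the available guarantees are competitive ratios
\cite{contextual}, as they are for online matching with reusable resources
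\cite{cheng}. Such ratios cannot order calendars, whose values may be
arbitrarily close. We need an exact comparison, and we know of no earlier one
for changing valuations.

Some of our tools are established. Two-sided interchange inequalities were used
in \cite{ahmad,ahmadliu} to prove that myopic channel sensing is optimal, in a
model without blocking. That a totally positive kernel preserves monotonicity
under transpositions goes back to \cite{km,hps}. Evenly spaced schedules are
known to be optimal in queueing \cite{hajek}, although we do not use that
theory.

Section~\ref{sec:model} presents the model and shows that, for identical
operators with Markov bids, the highest-bid rule is optimal on every calendar.
Our first and main contribution is in Section~\ref{sec:worst}: under these
assumptions every staggered calendar strictly beats the common expiry date. The
second is in Sections~\ref{sec:best} and~\ref{sec:game}, where, under the same
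assumptions, we identify the best calendar for long leases and for large
markets, and carry the comparison over to the entry game of \cite{saha}. The
third is in Section~\ref{sec:beyond}, which shows what survives when the
assumptions are removed. Section~\ref{sec:num} evaluates the bounds.

\section{Problem Formulation}\label{sec:model}

We describe the market in Section~\ref{sec:system} and the objective in
Section~\ref{sec:objective}. Section~\ref{sec:properties} states the three
properties on which the comparison of calendars rests.
Table~\ref{tab:notation} collects the notation.

\begin{table}[t]
\caption{Main notation.}\label{tab:notation}
\centering
\begin{tabular}{|c|m{6.3cm}|}
\hline
\textbf{Symbol} & \textbf{Meaning}\\ \hline
$N$, $M$, $T$ & Operators, channels, lease duration.\\ \hline
$z_k(t)$ & Standardized bid of operator $k$ in slot $t$.\\ \hline
$a$, $b$ & Autocorrelation of revenues and of Markov bids.\\ \hline
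$\cK$, $\cK_0$ & A calendar, and the synchronous calendar.\\ \hline
$K$ & Number of auction dates in $T$ slots.\\ \hline
$m_n$, $L_n$ & Channels sold and operators eligible on date $n$.\\ \hline
$g_n$, $\beta_n$ & Slots from date $n$ to date $n+1$, and $b^{g_n}$.\\ \hline
$\Gamma(L,m)$ & Expected sum of the $m$ largest of $L$ independent standard
normal variables.\\ \hline
$U$, $W$ & Spectrum utilization and selection premium.\\ \hline
$Z$, $Z'$ & Independent standard normal vectors in $\mathbb{R}^N$.\\ \hline
\end{tabular}
\end{table}

\subsection{System Model}\label{sec:system}

There are $N$ operators and $M$ identical channels. Unless stated otherwise,
$N>M\geq2$. An operator holds at most one channel, and every lease lasts $T$
slots. While it holds a channel, operator $k$ earns $x_k(t)$ in slot $t$. As in
\cite{saha}, $x_k$ is a stationary Gaussian first order autoregressive (AR(1))
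process with mean $\mu>0$, standard deviation $\sigma>0$ and coefficient
$a\in[0,1)$. A lease starting in slot $t$ earns
$Y_k(t)=\sum_{u=t}^{t+T-1}x_k(u)$, which has mean $\mu T$ and variance
$\ts^2=\sigma^2\sum_{i,j=1}^{T}a^{|i-j|}$. The operator's bid for this lease is
\begin{equation}
\widehat{Y}_k(t)=\mu T+\ts z_k(t),
\end{equation}
where $z_k(t)$ is standard normal and has correlation $\rho>0$ with $Y_k(t)$.
The pairs $(x_k,z_k)$ are independent copies of one stationary Gaussian
process. For a single $t$, this is the bid model \cite[eq.~(5)]{saha} in a
homogeneous market.

A \textit{calendar} $\cK$ assigns each channel a residue modulo $T$, and the
channel is sold in the slots with that residue. Let $t_1<t_2<\cdots$ be the
auction dates, let $m_n\geq1$ be the number of channels sold on date $n$, and
let $g_n=t_{n+1}-t_n$. If a cycle of $T$ slots contains $K$ dates, then $m_n$
and $g_n$ have period $K$, and
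\[
m_1+\cdots+m_K=M,\qquad g_1+\cdots+g_K=T.
\]
The \textit{synchronous} calendar $\cK_0$ of \cite{saha} has $K=1$. A calendar
with $K\geq2$ is \textit{staggered}.

On date $n$, the $L_n=N-M+m_n$ operators without an unexpired lease are
\textit{eligible}. They include those whose leases have just ended. An
\textit{allocation rule} chooses $m_n$ of them, using the bid processes up to
slot $t_n$ and independent randomization. Unless stated otherwise we use the
\textit{highest-bid rule} of \cite{saha}, and the initial holders are chosen at
random, independently of everything else. Like \cite{saha}, we take bids to be
nonstrategic.

We call the bids \textit{Markov} if $z_k$ is an AR(1) process with some
coefficient $b\in[0,1)$ and
\begin{equation}\label{eq:markov}
E\left[Y_k(t)\mid z_k(u),\,u\leq t\right]=\mu T+\rho\ts z_k(t).
\end{equation}
For example, bids are Markov with $b=a$ if $z_k(t)=(x_k(t)-\mu)/\sigma$, so
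that operators are ranked by present revenue. The assumption also allows
forecasts that look ahead.

\begin{prop}\label{prop:exist}
For any $a,b\in[0,1)$ and any $T$, there are Markov bids with coefficient $b$
and any correlation $0<\rho\leq\overline{\rho}$, where
\begin{equation}
\overline{\rho}=\frac{\sigma}{\ts}\cdot
\frac{\sqrt{(1-a^2)(1-b^2)}}{1-ab}\cdot\frac{1-b^T}{1-b}.
\end{equation}
\end{prop}
\begin{IEEEproof}
See Appendix~\ref{app:exist}.
\end{IEEEproof}

The default homogeneous market of \cite[Sec.~IV]{saha} has $a=e^{-1/100}$ and
$\rho=0.8$, and its optimal duration works out to $T=380$. Taking
$b=e^{-1/500}$ gives $\overline{\rho}\approx0.836$, so that market is
consistent with Markov bids.

\subsection{The Objective Function}\label{sec:objective}

Following \cite{saha}, we measure spectrum utilization by expected revenue per
slot. Let $U(N,T,\cK)$ be the lower limit, as $J\to\infty$, of the expected
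revenue from the leases sold in the first $J$ cycles, divided by $JT$. Define
the \textit{selection premium} $W$ by
\begin{equation}\label{eq:U}
U(N,T,\cK)=M\mu+\frac{\rho\ts}{T}\,W(N,\cK).
\end{equation}
A lottery would achieve $M\mu$, so $W$ measures what the auctions add. On the
synchronous calendar the $M$ highest bidders win, and hence
\begin{equation}\label{eq:sync}
W(N,\cK_0)=\Gamma(N,M)
\end{equation}
for any bid model. With Markov bids, (\ref{eq:markov}) and the independence of
the operators show that, under any allocation rule, a lease earns in
expectation $\mu T$ plus $\rho\ts$ times the winner's expected standardized
bid. Thus $W$ is the long-run expected sum of the winning $z_k$ per cycle. It
depends only on $N$, $\cK$ and $b$.

\subsection{Properties of the Value Function}\label{sec:properties}

Assume Markov bids. On date $n$, arrange the operators in a queue. The $N-M$
operators who were without a channel come first. They are followed by the
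holders in order of expiry, in blocks of sizes $m_n,\ldots,m_{n+K-1}$. Let
$y\in\mathbb{R}^N$ list the current standardized bids in this order. The first
$L_n$ positions are eligible.

For a set $A$ of $m_n$ eligible positions, let $y(A)=\sum_{i\in A}y_i$. Let
$\theta_Ay$ be obtained by moving the entries in $A$ to the back, keeping the
order within both the moved and the unmoved entries. Let $A^*$ be a set of
$m_n$ highest eligible entries, and put $B_n(y)=y(A^*)$. For $0\leq r<1$ define
\[
P_rf(y)=E\,f\!\left(ry+\sqrt{1-r^2}\,Z'\right).
\]
Fix a last date $\overline{n}$. Set $V_{\overline{n}+1}=0$, $\beta_n=b^{g_n}$
and
\begin{equation}\label{eq:dp}
V_n(y)=\max_A\left\{y(A)+\left(P_{\beta_n}V_{n+1}\right)(\theta_Ay)\right\}.
\end{equation}
By backward induction, $V_n(y)$ is the largest expected sum of winning
standardized bids that an allocation rule can collect on dates
$n,\ldots,\overline{n}$.

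Write $y^{ij}$ for $y$ with entries $i$ and $j$ swapped. For $c\geq0$, let
$\cC(c)$ be the set of Lipschitz functions $f$ such that
\begin{equation}\label{eq:class}
0\leq f(y)-f(y^{ij})\leq c\,(y_i-y_j)
\end{equation}
whenever $i<j$ and $y_i\geq y_j$. Such a function prefers a high bidder to be
early in the queue, but only by a limited amount.

\begin{property}\label{p:smooth}
$P_r$ maps $\cC(c)$ into $\cC(rc)$.
\end{property}

\begin{property}\label{p:greedy}
The maximum in (\ref{eq:dp}) is attained at $A^*$, so the highest-bid rule is
optimal on every calendar. Moreover,
\begin{equation}\label{eq:split}
V_n=(1-\beta_n)B_n+F_n
\end{equation}
with $B_n\in\cC(1)$ and $F_n\in\cC(\beta_n)$. In particular, $V_n\in\cC(1)$.
\end{property}

\begin{property}\label{p:limit}
With $\overline{n}=JK$, we have $EV_1(Z)/J\to W(N,\cK)$ as $J\to\infty$. The
limit is the same for every starting date and for every choice of initial
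holders that is independent of the bids.
\end{property}

The proofs are in Appendix~\ref{app:properties}. The upper bound in
(\ref{eq:class}) explains Property~\ref{p:greedy}: saving a high bidder for a
later auction never gains more than is given up today.

\section{Comparison of Calendars}

\subsection{The Worst Calendar}\label{sec:worst}

The following is our main result.

\begin{prop}\label{prop:main}
Let the bids be Markov and $N>M$. For every calendar $\cK$,
\begin{equation}\label{eq:main}
\Gamma(N,M)\leq W(N,\cK)\leq\sum_{n=1}^{K}\Gamma(L_n,m_n).
\end{equation}
If $\cK$ is staggered, the first inequality is strict, and so
$U(N,T,\cK)>U(N,T,\cK_0)$. We also have
\begin{equation}\label{eq:explicit}
W(N,\cK)\geq\sum_{n=1}^{K}\left(1-b^{g_n}\right)\Gamma(L_n,m_n).
\end{equation}
Both bounds in (\ref{eq:main}) are sharp for every calendar. The upper bound is
attained at $b=0$, and the lower bound is approached as $b\to1$.
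\end{prop}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

The idea behind the lower bound is to handicap the staggered market. Suppose
that the $M$ highest bidders occupy the last $M$ positions of the queue, in
random order. The expiring holders then win again, and each channel sold
collects $\Gamma(N,M)/M$ on average, exactly as on the synchronous calendar. By
the next date, some outsiders have overtaken some holders. We swap their
positions and so restore the original situation. The regulator cannot make
these swaps, but it does not need to. Each swap moves a higher bidder later in
the queue, and by Property~\ref{p:greedy} this can only reduce the value of
future auctions. The real market therefore does at least as well as the
handicapped one.

The premium can grow by an arbitrarily large factor. Take $b=0$, $N=M+1$ and
$T\geq M$, and sell one channel per date. Then $W=M\Gamma(2,1)=M/\sqrt{\pi}$,
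whereas $\Gamma(M+1,M)=\Gamma(M+1,1)\leq\sqrt{2\ln(M+1)}$.

\subsection{The Best Calendar}\label{sec:best}

Even spacing is the natural candidate for the best calendar. We confirm this in
two regimes. In the first, the market is fixed and leases are long compared
with the memory of the bids.

\begin{prop}\label{prop:long}
Fix $N>M\geq2$ and $b\in(0,1)$. There is a $T_0$ with the following property.
If $T\geq T_0$ and the bids are Markov with coefficient $b$, then every optimal
calendar sells one channel per date, and each of its gaps is
$\lfloor T/M\rfloor$ or $\lceil T/M\rceil$.
\end{prop}
\begin{IEEEproof}
See Appendix~\ref{app:long}.
\end{IEEEproof}

In the second regime, the duration is arbitrary and the market grows.

\begin{prop}\label{prop:large}
Let the bids be Markov, and fix $b$, $T\geq2$ and $N_0>M_0\geq1$. Let market
$j$ have $jTN_0$ operators and $jTM_0$ channels. Let $w_j$ be its premium when
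$jM_0$ channels are sold in every slot. Then
\[
\lim_{j\to\infty}\frac{w_j}{\max_{\cK}W(jTN_0,\cK)}=1.
\]
\end{prop}
\begin{IEEEproof}
Merge two markets by pooling their operators and superposing their calendars.
Running the two sets of auctions separately is an allocation rule for the
merged market. By Properties~\ref{p:greedy} and~\ref{p:limit}, the merged
premium is therefore at least the sum of the two premiums. In particular, $w_j$
is superadditive. Since $\Gamma(L,m)\leq L$, (\ref{eq:main}) gives
$0<w_j\leq jT^2N_0$. By Fekete's lemma, $w_j/j$ converges to
$w^*=\sup_jw_j/j\in(0,\infty)$.

Now take any calendar $\cK$ for market $j$, and merge $T$ copies of that
market, shifted by $0,1,\ldots,T-1$ slots. The result is market $jT$ with
equally many channels sold in every slot. Hence
$T\,W(jTN_0,\cK)\leq w_{jT}\leq jTw^*$. The ratio in the statement thus lies
between $w_j/(jw^*)$ and $1$.
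\end{IEEEproof}

\subsection{The Stackelberg Game}\label{sec:game}

We now let operators decide whether to enter, with complete information. They
share the same revenue and bid laws, but operator $k$ has its own minimum
expected revenue $\lambda_k$ and its own longest affordable duration
$\Lambda_k$. If $s\leq M$ operators enter, each always has a channel and
$U(s,T,\cK)=s\mu$. For any $s\geq1$, symmetry gives each entrant an expected
revenue per cycle of $\mathcal{R}(s,T,\cK)=T\,U(s,T,\cK)/s$. We use the entry
rule of \cite[Prop.~2]{saha}, in which each operator plans for the entry of
everyone who might enter:
\begin{align*}
\cS^L&=\left\{k:T\leq\Lambda_k,\ \mu T\geq\lambda_k\right\},\\
\cS(T,\cK)&=\left\{k\in\cS^L:\mathcal{R}(|\cS^L|,T,\cK)\geq\lambda_k\right\}.
\end{align*}
The regulator's payoff is $U(T,\cK)=U(|\cS(T,\cK)|,T,\cK)$.

\begin{prop}\label{prop:game}
Suppose that the bids for duration $T$ are Markov, and let $\cK$ be staggered.
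Then
\[
\cS(T,\cK)\supseteq\cS(T,\cK_0),\qquad U(T,\cK)\geq U(T,\cK_0).
\]
The inequality is strict if $|\cS(T,\cK)|>M$.
\end{prop}
\begin{IEEEproof}
The set $\cS^L$ does not depend on the calendar. By
Proposition~\ref{prop:main}, $\mathcal{R}(s,T,\cK)\geq\mathcal{R}(s,T,\cK_0)$
for every $s$, which gives the inclusion. Let $s\geq s_0$ be the two numbers of
entrants. By (\ref{eq:U}) and (\ref{eq:sync}), $U(\cdot,T,\cK_0)$ is
nondecreasing. Hence $U(s,T,\cK)\geq U(s,T,\cK_0)\geq U(s_0,T,\cK_0)$, and the
first inequality is strict if $s>M$.
\end{IEEEproof}

In \cite{saha}, a shorter lease improves the allocation but may drive operators
away. Staggering has no such cost. Suppose that the optimal duration of
\cite{saha} is at least two slots and attracts more than $M$ operators. Under
the assumptions of Proposition~\ref{prop:game}, moving the expiry of a single
channel by a single slot already improves on that optimum.

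\subsection{General Bids and Heterogeneous Markets}\label{sec:beyond}

When operators are numerous, the Markov assumption is not needed. Let
$H_m=1+\frac12+\cdots+\frac1m$.

\begin{prop}\label{prop:general}
Fix $M$, $T$, $\cK$ and the Gaussian law of $(x_k,z_k)$. Suppose that $z_k(t)$
and $z_k(t+u)$ have correlation less than $1$ for $0<u<T$. Then, as
$N\to\infty$,
\[
W(N,\cK)-W(N,\cK_0)=
\frac{\sum_{n=1}^{K}m_n(H_M-H_{m_n})+o(1)}{\sqrt{2\ln N}}.
\]
In particular, a staggered calendar beats $\cK_0$ for all sufficiently large
$N$.
\end{prop}
\begin{IEEEproof}
See Appendix~\ref{app:general}.
\end{IEEEproof}

In small markets, neither assumption of Proposition~\ref{prop:main} can be
dropped. Both examples below have $N=3$ and $M=T=2$, so the staggered calendar
sells one channel in each slot.

\begin{example}\label{ex:bids}
Let $a=0$ and $e_k(t)=(x_k(t)-\mu)/\sigma$. Let
$z_k(t)=\alpha_0e_k(t)+\alpha_1e_k(t+1)$, where $\alpha_0,\alpha_1\geq0$ and
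$\alpha_0^2+\alpha_1^2=1$. Then $\rho=(\alpha_0+\alpha_1)/\sqrt2$, and
Appendix~\ref{app:example} shows that
\begin{equation}\label{eq:example}
U(3,2,\cK)-U(3,2,\cK_0)=\frac{\sigma(\alpha_0-\alpha_1)}{4\sqrt{\pi}}.
\end{equation}
Exchanging $\alpha_0$ and $\alpha_1$ leaves every parameter of \cite{saha}
unchanged and reverses the sign. Thus the law of a single auction cannot decide
our question, and some assumption linking the dates is necessary.
\end{example}

\begin{example}\label{ex:hetero}
Let operators $1$ and $2$ earn exactly $\mu$ per slot and bid $2\mu$. Let
operator $3$ have a lower mean revenue. Let its bids be independent across
slots and independent of its revenue, and let them exceed $2\mu$ with
probability $p\in(0,\frac12)$. On the synchronous calendar it holds a channel a
fraction $p$ of the time. On the staggered calendar, each of its bids is
followed by two slots with a channel (probability $p$) or by one slot without.
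The fraction rises to $2p/(1+p)$, so utilization falls.
\end{example}

In both examples a different allocation rule would avoid the loss.

\begin{prop}\label{prop:two}
Consider any stationary bids and integrable revenues, not necessarily
homogeneous or Markov. On a calendar with $K=2$, started with vacant channels,
some allocation rule gives every operator the same expected revenue per cycle
as the highest-bid rule gives it on $\cK_0$.
\end{prop}
\begin{IEEEproof}
On the first date, give the $M$ channel labels to the $M$ highest bidders in
uniformly random order, breaking ties by index. On each later date, operators
who remain among the $M$ highest keep their labels. Those who drop out pass
their labels to the newcomers, matched in order of operator index. Award each
channel on sale to the operator carrying its label.

That operator is eligible. Indeed, an unexpired lease was won on the previous
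date, so its holder either still carries that lease's label or carries none.
Conditionally on all bids and revenues, the labeling on each date is uniform.
Each of the $M$ highest bidders therefore wins on date $n$ with conditional
probability $m_n/M$. Since $m_1+m_2=M$, stationarity gives the claim.
\end{IEEEproof}

\section{Numerical Results}\label{sec:num}

Table~\ref{tab:gain} evaluates Proposition~\ref{prop:main} for $N=10$, the
market size used in \cite{saha}. The entries come from tabulated normal order
statistics \cite{harter}, and no simulation is involved. One channel is sold
every $T/M$ slots, and the bids are Markov with $b^T=e^{-10}$. This corresponds
to a ten-year license and a one-year time constant. The lower and upper bounds
are (\ref{eq:explicit}) and (\ref{eq:main}).

\begin{table}[t]
\caption{Selection premium for $N=10$ and $b^T=e^{-10}$.}\label{tab:gain}
\centering
\begin{tabular}{|c|c|c|c|}
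\hline
$M$ & \textbf{Synchronous} & \textbf{Evenly staggered} & \textbf{Increase}\\
\hline
2 & 2.540 & 2.950 to 2.970 & 16\% to 17\%\\ \hline
3 & 3.196 & 4.118 to 4.271 & 28\% to 34\%\\ \hline
5 & 3.695 & 5.479 to 6.336 & 48\% to 72\%\\ \hline
7 & 3.196 & 5.479 to 7.206 & 71\% to 126\%\\ \hline
9 & 1.539 & 3.406 to 5.078 & 121\% to 230\%\\ \hline
\end{tabular}
\end{table}

The relative gain is largest when channels are plentiful. A synchronous auction
of nine channels rejects one bid per cycle, while the staggered auctions reject
nine. The percentages refer to the premium. The relative gain in total
utilization is smaller, because the term $M\mu$ in (\ref{eq:U}) does not depend
on the calendar.

\section{Conclusion}

For identical operators with Markov bids, and with more operators than
channels, a common expiry date gives strictly lower spectrum utilization than
every other calendar. Staggering needs no change in the lease duration or the
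auction rule, and it does not reduce entry.

Three questions remain open. (a) We proved that even spacing is best only for
long leases and, asymptotically, for large markets. We do not know whether it
is best for all $N$, $M$, $T$ and $b$. (b) Staggering requires more auction
dates, so a fixed cost per auction would have to be weighed against the gain.
(c) Strategic bidders may lower their bids when another auction is near. The
allocation is unaffected if the ranking of bids is preserved, but we have not
analyzed the bidding equilibrium.

\appendices

\section{Proof of Proposition~\ref{prop:exist}}\label{app:exist}

We drop the index $k$. Let $e(t)$ be independent standard normal variables, and
put
\begin{align*}
x(t)&=\mu+\sigma\sqrt{1-a^2}\,\textstyle\sum_{j\geq0}a^je(t+j),\\
z^0(t)&=\sqrt{1-b^2}\,\textstyle\sum_{j\geq0}b^je(t+j).
\end{align*}
These stationary Gaussian processes have covariances $\sigma^2a^{|u|}$ and
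$b^{|u|}$ at lag $u$, so they are AR(1). For $u\leq v$,
\[
\mathrm{Cov}\left(z^0(u),x(v)\right)
=\sigma\frac{\sqrt{(1-a^2)(1-b^2)}}{1-ab}\,b^{v-u}.
\]
Summing over $v=t,\ldots,t+T-1$ gives
$\mathrm{Cov}(z^0(u),Y(t))=\overline{\rho}\,\ts\,b^{t-u}$ for $u\leq t$.

Let $z^1$ be a copy of $z^0$ that is independent of $e$. Put
$z=\kappa z^0+\sqrt{1-\kappa^2}\,z^1$, where $\kappa=\rho/\overline{\rho}$.
Then $z$ is AR(1) with coefficient $b$, and
$\mathrm{Cov}(z(u),Y(t))=\rho\ts b^{t-u}$ for $u\leq t$. Hence
$Y(t)-\mu T-\rho\ts z(t)$ is uncorrelated with every $z(u)$, $u\leq t$. By
joint normality it is independent of them, which proves (\ref{eq:markov}).

\section{Proof of the Properties of the Value Function}\label{app:properties}

\subsection{Property~\ref{p:smooth}}

The operator $P_r$ preserves Lipschitz continuity and commutes with
permutations of the coordinates. Let $p(u,\cdot)$ be the normal density with
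mean $ru$ and variance $1-r^2$. Then $p(u,v)$ is $e^{ruv/(1-r^2)}$ times a
positive function of $u$ and a positive function of $v$. Therefore
\[
\Delta=p(y_i,v_i)p(y_j,v_j)-p(y_i,v_j)p(y_j,v_i)\geq0
\]
when $y_i\geq y_j$ and $v_i\geq v_j$. Since $f(v)-f(v^{ij})$ changes sign when
$v_i$ and $v_j$ are exchanged,
\begin{multline*}
P_rf(y)-P_rf(y^{ij})\\
=\int_{v_i>v_j}\left(f(v)-f(v^{ij})\right)\Delta
\prod_{k\neq i,j}p(y_k,v_k)\,dv.
\end{multline*}
For $f\in\cC(c)$ and $i<j$, the first factor lies in $[0,c(v_i-v_j)]$. The same
identity for the function $f(v)=v_i$ shows that the integral with first factor
$v_i-v_j$ equals $r(y_i-y_j)$. Hence $P_rf\in\cC(rc)$.

\subsection{Property~\ref{p:greedy}}

Call a function \textit{$n$-symmetric} if it is invariant under permutations
within each of the consecutive blocks of sizes $N-M,m_{n+1},\ldots,m_{n+K}$.
Let $G\in\cC(\beta)$ be $n$-symmetric, let $c\geq\beta$, and put
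\[
Q(y,A)=c\,y(A)+G(\theta_Ay),\qquad F(y)=\max_AQ(y,A).
\]
We show that the maximum is attained at $A^*$ and that $F\in\cC(c)$.

\textit{The maximizer.} Suppose that $A'$ is obtained from $A$ by replacing
$j\in A$ with an eligible $i\notin A$ such that $y_i\geq y_j$. Up to
permutations within the first and last blocks, $\theta_{A'}y$ is obtained from
$\theta_Ay$ by swapping $y_i$, in the first block, with $y_j$, in the last. So
$0\leq G(\theta_Ay)-G(\theta_{A'}y)\leq\beta(y_i-y_j)$. Pairing
$A\setminus A^*$ with $A^*\setminus A$ and adding gives
\begin{equation}\label{eq:exchange}
0\leq G(\theta_Ay)-G(\theta_{A^*}y)\leq\beta\left(y(A^*)-y(A)\right).
\end{equation}
Since $c\geq\beta$, we get $Q(y,A^*)\geq Q(y,A)$.

\textit{Membership in $\cC(c)$.} The function $F$ is Lipschitz. By the symmetry
of $G$, it is invariant under permutations of the first $L_n$ entries, and
under permutations within each later block, of sizes
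$m_{n+1},\ldots,m_{n+K-1}$. Let $i<j$ and $d=y_i-y_j\geq0$. If $j\leq L_n$,
then $F(y)=F(y^{ij})$. If $j>L_n$, then $j\notin A$ for every $A$, and there
are two cases.
\begin{itemize}
\item If $i\notin A$, then $y(A)=y^{ij}(A)$, and $\theta_A$ keeps entry $i$
ahead of entry $j$. So $Q(y,A)-Q(y^{ij},A)\in[0,\beta d]$.
\item If $i\in A$, then $y(A)-y^{ij}(A)=d$, and $\theta_A$ puts entry $i$
behind entry $j$. So $Q(y,A)-Q(y^{ij},A)\in[(c-\beta)d,\,cd]$.
\end{itemize}
The difference lies in $[0,cd]$ for every $A$. Hence so does the difference of
the maxima, and $F\in\cC(c)$.

\textit{Induction.} Suppose that $V_{n+1}$ is $n$-symmetric and lies in
$\cC(1)$, as holds for $n=\overline{n}$. By Property~\ref{p:smooth},
$G=P_{\beta_n}V_{n+1}$ is $n$-symmetric and lies in $\cC(\beta_n)$. Taking
$c=1$ shows that $A^*$ attains (\ref{eq:dp}), and that $V_n$ is
$(n-1)$-symmetric and lies in $\cC(1)$. Taking $c=\beta_n$ gives a function
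$F_n\in\cC(\beta_n)$ with the same symmetry. Both maxima are attained at $A^*$,
so (\ref{eq:split}) holds. Finally, $G=0$ and $c=1$ give $B_n\in\cC(1)$.

\subsection{Property~\ref{p:limit}}

Let $v(n,n')$ be the expected sum of the winning standardized bids on dates
$n,\ldots,n'$, when the queue on date $n$ is independent of the bids. By
Property~\ref{p:greedy}, it equals $EV_n(Z)$ with $\overline{n}=n'$. On any
later date, the queued bid vector is a rearrangement of a standard normal
vector $Z$. A rearrangement takes fewer than $N$ swaps, and each swap changes a
function in $\cC(1)$ by at most $2\|Z\|_\infty$. By the Markov property,
\[
\left|v(n,n'')-v(n,n')-v(n'+1,n'')\right|\leq C
\]
for $n\leq n'<n''$, where $C=2NE\|Z\|_\infty$. By periodicity, $v(1,JK)+C$ is
subadditive in $J$, and it is $O(J)$ in absolute value. So $v(1,JK)/J$
converges. The same inequality shows that changing the starting date changes
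the total over $J$ cycles by a bounded amount.

\section{Proof of Proposition~\ref{prop:main}}\label{app:main}

\subsection{The Lower Bound}

Write $\Gamma=\Gamma(N,M)$. Let $Z^\circ$ be $Z$ conditioned on its last $M$
entries being its $M$ largest. A random vector has the law of $Z^\circ$ if and
only if:
\begin{enumerate}
\item[(a)] its sorted entries are distributed as those of $Z$;
\item[(b)] its law is invariant under permutations of the first $N-M$ positions
and of the last $M$ positions;
\item[(c)] its $M$ largest entries occupy the last $M$ positions.
\end{enumerate}

Put $u_n=EV_n(Z^\circ)$. At $y=Z^\circ$ we have $A^*=\{N-M+1,\ldots,L_n\}$. By
(b), $EB_n(Z^\circ)=m_n\Gamma/M$. The map $\theta_{A^*}$ shifts the last $M$
positions cyclically, so it preserves the law of $Z^\circ$. Hence
\begin{equation}\label{eq:un}
u_n=\frac{m_n\Gamma}{M}+EV_{n+1}(X),
\end{equation}
where $X=\beta_nZ^\circ+\sqrt{1-\beta_n^2}\,Z'$.

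The vector $X$ satisfies (b). It also satisfies (a). Indeed, $Z'$ is
exchangeable, so the law of the sorted entries of $X$ is unchanged if $Z^\circ$
is replaced by $Z$, and $\beta_nZ+\sqrt{1-\beta_n^2}\,Z'$ is standard normal.

Call an entry of $X$ \textit{high} if it is among the $M$ largest, and
\textit{low} otherwise. The number of high entries in the first $N-M$ positions
equals the number of low entries in the last $M$. Match these two sets
uniformly at random, swap each matched pair, and call the result
$\widetilde{X}$. The procedure keeps the sorted entries, and it treats the
positions within each group alike. So $\widetilde{X}$ satisfies (a), (b) and
(c), and has the law of $Z^\circ$.

Each swap moves the larger entry to the later position. By (\ref{eq:class}),
$f(X)\geq f(\widetilde{X})$ for every $f$ in any class $\cC(c)$. Apply this to
both terms of (\ref{eq:split}) and use (\ref{eq:un}). For $n<\overline{n}$,
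\begin{equation}\label{eq:step}
u_n\geq\frac{m_n\Gamma}{M}+u_{n+1}+(1-\beta_{n+1})\,\delta_{n+1},
\end{equation}
where $\delta_{n+1}=E[B_{n+1}(X)-B_{n+1}(\widetilde{X})]\geq0$ depends only on
$n$ modulo $K$. Since $Z$ itself satisfies (a) and (b), the same swaps give
$EV_1(Z)\geq u_1$. Summing (\ref{eq:step}) and using Property~\ref{p:limit}, we
obtain
\[
W(N,\cK)\geq\Gamma+\sum_{n=1}^{K}(1-\beta_{n+1})\,\delta_{n+1}.
\]

Now let $K\geq2$, so that $L_{n+1}<N$. Since $\beta_n<1$, the vector $X$ has a
positive density on $\mathbb{R}^N$. With positive probability, its largest
entry is in position $1$ and the next $M-1$ are in positions
$N-M+1,\ldots,N-1$. On this event the only swap is between positions $1$ and
$N$. It replaces the largest eligible entry by a strictly smaller one, so
$B_{n+1}(X)>B_{n+1}(\widetilde{X})$. Hence $\delta_{n+1}>0$ and
$W(N,\cK)>\Gamma$.

\subsection{The Upper Bound and Inequality (\ref{eq:explicit})}

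Let $G=P_{\beta_n}V_{n+1}$. Since $EG(Z)=EV_{n+1}(Z)$,
\[
EV_n(Z)=\Gamma(L_n,m_n)+EV_{n+1}(Z)-\ell_n,
\]
where $\ell_n=E[G(Z)-G(\theta_{A^*}Z)]$. For a fixed set $A$, the vector
$\theta_AZ$ is standard normal and $EZ(A)=0$. Taking expectations in
(\ref{eq:exchange}) gives $0\leq\ell_n\leq\beta_n\Gamma(L_n,m_n)$. By
Property~\ref{p:limit}, with $\overline{n}=JK$,
\begin{equation}\label{eq:loss}
W(N,\cK)=\sum_{n=1}^{K}\Gamma(L_n,m_n)
-\lim_{J\to\infty}\frac1J\sum_{n=1}^{JK}\ell_n.
\end{equation}
This proves the upper bound in (\ref{eq:main}) and also (\ref{eq:explicit}).
The two coincide at $b=0$.

\subsection{The Limit $b\to1$}

The winners on $K$ consecutive dates are $M$ distinct operators. The sum of
their standardized bids on the last of these dates has expectation at most
$\Gamma$. Replacing a winning bid by the same operator's bid $u<T$ slots later
multiplies its expectation by $b^u$. Therefore
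$W(N,\cK)\leq\Gamma+M(1-b^T)E\|Z\|_\infty$, which tends to $\Gamma$.

\section{Proof of Proposition~\ref{prop:long}}\label{app:long}

Put $L=N-M+1\geq2$ and $\gamma=\Gamma(L,1)>0$. By (\ref{eq:explicit}), an
evenly spaced calendar has $W\geq M\gamma(1-b^{\lfloor T/M\rfloor})$. So an
optimal calendar satisfies
\begin{equation}\label{eq:nearopt}
W\geq M\gamma-o(1)\qquad(T\to\infty).
\end{equation}

\textit{Step 1: one channel per date.} We claim that $\Gamma(L+m-1,m)<m\gamma$
for $m\geq2$. From $L+m-1$ independent standard normal variables, delete $m-1$
at random. The largest survivor has mean $\gamma$. Its rank $I$ in the full
sample is at most $m$ and is independent of the sorted sample. For
$1\leq j<m$,
\[
P[I>j]=\prod_{i=0}^{j-1}\frac{m-1-i}{L+m-1-i}
<\prod_{i=0}^{j-1}\frac{m-1-i}{m-i}=1-\frac{j}{m}.
\]
So $I$ is strictly stochastically smaller than a uniform rank in
$\{1,\ldots,m\}$, which proves the claim. There are finitely many choices of
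$(m_1,\ldots,m_K)$. By (\ref{eq:main}), every calendar with $K<M$ has
$W\leq M\gamma-\varepsilon$, where $\varepsilon>0$ does not depend on $T$. By
(\ref{eq:nearopt}), an optimal calendar has $K=M$ when $T$ is large.

\textit{Step 2: the loss on one date.} Let $K=M$. Then every $B_n$ equals
$B(y)=\max_{i\leq L}y_i$. Write $Z^*=\theta_{A^*}Z$ and
\[
h(r)=E\left[P_rB(Z)-P_rB(Z^*)\right].
\]
The functions $P_rB\in\cC(r)$ and
$P_{\beta_n}F_{n+1}\in\cC(\beta_n\beta_{n+1})$ are $n$-symmetric. Take
expectations in (\ref{eq:exchange}) for each of them. The first gives
$0\leq h(r)\leq\gamma r$. The second, with (\ref{eq:split}), gives for
$n<\overline{n}$
\begin{equation}\label{eq:ell}
0\leq\ell_n-(1-\beta_{n+1})h(\beta_n)\leq\gamma\beta_n\beta_{n+1}.
\end{equation}

We need two facts about $h$. First, $h(r)>0$ for $0<r<1$. To see this, replace
$Z$ by $\theta_{\{1\}}Z$ in the first term of $h$. The function $P_rB$ depends
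only on the first $L$ entries, and it is symmetric and strictly increasing in
them. Since $M\geq2$, we have $L+1\leq N$. The first $L$ entries of
$\theta_{\{1\}}Z$ are $Z_1,\ldots,Z_{L+1}$ with $Z_1$ removed. Those of $Z^*$
are the same list with $\max_{i\leq L}Z_i$ removed. So the difference is
nonnegative, and it is positive unless $Z_1$ is that maximum.

Second, $h(r)=\gamma r/L+O(r^2)$ on $[0,b]$. Let $\varphi(y)=EB(y+Z')$ and
$q=\sqrt{1-r^2}$, so that $P_rB(y)=q\,\varphi(ry/q)$. Since $B$ is Lipschitz,
$\varphi$ has bounded second derivatives. Also $\varphi(0)=\gamma$, and
$\partial_i\varphi(0)$ is $1/L$ for $i\leq L$ and $0$ otherwise. The first $L$
entries of $Z^*$ have expected sum $-\gamma$. By Taylor's theorem,
$EP_rB(Z^*)=\gamma-\gamma r/L+O(r^2)$, while $EP_rB(Z)=\gamma$.

\textit{Step 3: balancing the gaps.} Let $g$ be the smallest gap. By
(\ref{eq:loss}) and (\ref{eq:ell}),
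\begin{align}
M\gamma-W&\geq(1-b)\,h(b^g),\label{eq:gap1}\\
M\gamma-W&=\frac{\gamma}{L}\sum_{n=1}^{M}b^{g_n}+O(b^{2g}),\label{eq:gap2}
\end{align}
where the implied constant depends only on $N$, $M$ and $b$. Since $h>0$,
(\ref{eq:nearopt}) and (\ref{eq:gap1}) force $g\to\infty$ as $T\to\infty$,
uniformly over optimal calendars.

Suppose that an optimal calendar has a gap $g'\geq g+2$. Replace the gaps
$(g,g')$ by $(g+1,g'-1)$. All gaps remain at least $g$, and the sum in
(\ref{eq:gap2}) falls by
\[
(1-b)\left(b^g-b^{g'-1}\right)\geq(1-b)^2b^g.
\]
For large $g$ this outweighs the error terms of both calendars, so $W$
increases, a contradiction. Hence any two gaps differ by at most one.

\section{Proof of Proposition~\ref{prop:general}}\label{app:general}

Let $\phi$ and $\Phi$ be the standard normal density and distribution function,
and let $\overline{\Phi}=1-\Phi$. Let $r\in[0,1)$ be an upper bound on the
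correlations in the statement.

Only $M-m_n$ operators are ineligible on date $n$. So every winner is among the
$M$ highest of all $N$ bidders on the date it wins. Fix $n\geq K$. Let
$\mathcal{E}$ be the event that some operator is among the $M$ highest both on
date $n$ and on one of the previous $K-1$ dates. Outside $\mathcal{E}$, the
winners on date $n$ are the $m_n$ highest of all $N$ bidders.

Put $\eta=\sqrt{\frac{3+r}{2}\ln N}$. For large $N$,
$N\overline{\Phi}(\eta)\geq N^{(1-r)/5}$. The probability that fewer than $M$
standardized bids exceed $\eta$ on a given date is at most
$MN^M\Phi(\eta)^{N-M}$, which decays faster than any power of $N$. An operator
exceeds $\eta$ on two given dates, less than $T$ slots apart, with probability
at most $e^{-\eta^2/(1+r)}$. This is the Gaussian tail bound for the sum of the
two bids. By a union bound, $P[\mathcal{E}]=O(N^{-\varepsilon})$ with
$\varepsilon=\frac{1-r}{2(1+r)}$, uniformly in $n$.

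The $m_n$ highest of all bidders have expected total revenue
$m_n\mu T+\rho\ts\,\Gamma(N,m_n)$. By the Cauchy--Schwarz inequality, the
expected revenue of the winners differs from this by at most
\[
2M\left(P[\mathcal{E}]\,E\max_k\left(Y_k(t_n)-\mu T\right)^2\right)^{1/2},
\]
which is $O(N^{-\varepsilon/2}\sqrt{\ln N})$. Therefore
\begin{equation}\label{eq:thick}
W(N,\cK)=\sum_{n=1}^{K}\Gamma(N,m_n)+o\!\left(1/\sqrt{\ln N}\right).
\end{equation}

It remains to apply a standard estimate for extreme spacings. Let $Z_{(j)}$ be
the $j^{th}$ largest entry of $Z$, and let $d_j=E[Z_{(j)}-Z_{(j+1)}]$. Then
\[
d_j=\binom{N}{j}\int\overline{\Phi}(x)^j\,\Phi(x)^{N-j}dx
=\frac1j\,E\,\frac{\overline{\Phi}(Z_{(j)})}{\phi(Z_{(j)})}.
\]
For fixed $j$, the range $x\leq\sqrt{\ln N}$ contributes less than any negative
power of $N$. On the remaining range, $\overline{\Phi}(x)/\phi(x)$ is at most
$1/x$ and is asymptotic to $1/x$. Since $Z_{(j)}/\sqrt{2\ln N}\to1$ in
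probability, bounded convergence gives $d_j\sqrt{2\ln N}\to1/j$. Hence
\begin{align*}
\Gamma(N,m)&=m\Gamma(N,1)-\sum_{j=1}^{m-1}(m-j)d_j\\
&=m\Gamma(N,1)-\frac{m(H_m-1)+o(1)}{\sqrt{2\ln N}}.
\end{align*}
Substituting this into (\ref{eq:thick}) and (\ref{eq:sync}), and using
$\sum_nm_n=M$, proves the proposition.

\section{Proof of (\ref{eq:example})}\label{app:example}

On the staggered calendar, let $w$ and $l$ be the winner and the loser in slot
$t-1$, and let $o$ be the third operator. The auction in slot $t$ is between
$l$ and $o$. The identity of $o$ is determined by the initial holders and the
$e_k(u)$ with $u\leq t-1$. Which of the other two operators is $w$ depends on
slot $t$ only through the difference of their values $e_k(t)$. Hence the four
variables
\begin{gather*}
e_o(t),\qquad S=e_w(t)+e_l(t),\qquad D_t=e_w(t)-e_l(t),\\
X'=e_o(t+1)-e_l(t+1)
\end{gather*}
are independent. All but $D_t$ are centered normal, and $|D_t|$ is distributed
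as the absolute value of a centered normal variable of variance $2$.

Put $X=e_o(t)-e_l(t)=e_o(t)-S/2+D_t/2$ and
$\chi=\mathrm{sign}(\alpha_0X+\alpha_1X')$. Operator $o$ wins when $\chi=1$.
The products $\chi X$ and $\chi X'$ are unchanged when all four variables
change sign. So their expectations are unchanged if $D_t$ is replaced by
$-D_t$, and hence also if it is given an independent random sign. In that case
$X$ and $X'$ are independent centered normal variables of variance $2$, which
gives
\[
E[\chi X]=\frac{2\alpha_0}{\sqrt{\pi}},\qquad
E[\chi X']=\frac{2\alpha_1}{\sqrt{\pi}}.
\]

Since $D_{t+1}=\chi X'$, we have $ED_t=2\alpha_1/\sqrt{\pi}$ from the third
slot on. The operator left without a channel in slot $t$ has standardized
revenue $\frac12(e_o(t)+e_l(t)-\chi X)$, whose mean is
\[
-\frac{ED_t}{4}-\frac{E[\chi X]}{2}=-\frac{\alpha_0+\alpha_1/2}{\sqrt{\pi}}.
\]
The three standardized revenues have expected sum zero. So
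$U(3,2,\cK)=2\mu+\sigma(\alpha_0+\alpha_1/2)/\sqrt{\pi}$. On the other hand,
$\Gamma(3,2)=3/(2\sqrt{\pi})$, so (\ref{eq:U}) and (\ref{eq:sync}) give
$U(3,2,\cK_0)=2\mu+3\sigma(\alpha_0+\alpha_1)/(4\sqrt{\pi})$. Subtracting
proves (\ref{eq:example}).

\end{document}
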